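\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\la}{\lambda}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{What the Method of Differential Inequalities Computes for Queues with Single Arrivals and Batch Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The method of differential inequalities estimates the rate of convergence of a Markov chain by choosing diagonal weights separately for each sign pattern of the solution. We ask what number it computes and how that number compares with the true rate. For a finite homogeneous chain with reduced intensity matrix $B^*$, it computes the least real eigenvalue $\alpha^*$ of the principal submatrices of $-B^*$. This can exceed the true rate, and the published general bound is false. For homogeneous queues of any finite capacity with single arrivals, state-independent service in batches of size at most $R$, and $\alpha^*>0$, we prove that the spectral gap is at least $\kappa_R\alpha^*$. The best constant $\kappa_R$ equals $1$ exactly when $R\le2$, and $\kappa_R\sim2\pi^2/R^2$. The bound extends to infinite capacity under regularity conditions on the weights. For time-dependent intensities no positive constant depending only on $R$ exists, even for $R=2$, although for these queues the hypotheses of the method still imply exponential weak ergodicity.

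\bigskip

{\bf Keywords:} continuous-time Markov chains, batch service, rate of convergence, differential inequalities, $P$-matrices, weak ergodicity

\section{Introduction}

This note examines the method of differential inequalities, which is used to bound the rate of convergence of Markovian queues that are not stochastically monotone.

Let $X(t)$ be a Markov chain on $\{0,1,\dots,S\}$, $1\le S\le\infty$, with measurable intensity matrix $Q(t)=(q_{ij}(t))$ and $|q_{ii}(t)|\le L<\infty$. Its distribution solves $\vp'=Q^T(t)\vp$. We write $\|\cdot\|$ for the $l_1$-norm and $\vp^*,\vp^{**}$ for two such solutions. Weak ergodicity means that $\|\vp^*(t)-\vp^{**}(t)\|\to0$ for every pair.

Zeifman, Satin and Sipin \cite{ZSS} divide $M^X_t/M^X_t/1$ models into four classes: (i) birth-death processes, (ii) batch arrivals, (iii) batch service, and (iv) batch arrivals together with batch service. We deal mainly with {\it class (iii) with batch bound $R$}, whose only transitions are
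$$
q_{i,i+1}(t)=\la_i(t)\quad(i<S),\qquad q_{i,i-k}(t)=b_k(t)\quad(1\le k\le\min(i,R)).
$$
We put $b_k=0$ for $k>R$.

For any chain, the tail differences $u_i=\sum_{k\ge i}(p^*_k-p^{**}_k)$, $i\ge1$, satisfy $\|\vp^*-\vp^{**}\|\le2\|\vu\|$ and
\begin{equation}\label{red}
\vu'=B^*(t)\vu,\qquad b^*_{ij}=\sum_{k\ge i}(q_{jk}-q_{j-1,k}).
\end{equation}
When the reduced matrix $B^*$ is essentially non-negative (has no negative off-diagonal entry), the logarithmic norm gives good bounds \cite{GZ,Z18}. The method of differential inequalities was proposed for the other cases, see \cite{Kry,Sat,Three}, and was formulated for general countable chains with bounded jumps in \cite{ZSS}.

We give a name to its hypothesis. A locally integrable function $\alpha(t)$ is {\it certified} for an $n\times n$ matrix $B^*(t)$ if, for each of the $2^n$ sign patterns, there are non-zero constants $d_1,\dots,d_n$ with these signs such that
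\begin{equation}\label{cert}
\sum_i\frac{d_i}{d_j}\,b^*_{ij}(t)\le-\alpha(t)\qquad\text{for all } j,t.
\end{equation}
For $S=\infty$ we require this for every leading $n\times n$ section $B^*_n(t)$. We also require (\ref{cert}) for the whole matrix, with one positive sequence satisfying
\begin{equation}\label{reg}
\inf_k|d_k|>0,\qquad \sup_{|k-m|=1}|d_k/d_m|<\infty .
\end{equation}
In \cite{ZSS}, condition (\ref{reg}) is imposed uniformly over all sign patterns. Our countable counterexample meets that stronger requirement.

Lemma 1 and Theorem 1 of \cite{ZSS} assert that if $\alpha(t)$ is certified and
\begin{equation}\label{mean}
e^{-\int_s^t\alpha(\tau)d\tau}\le Me^{-\beta(t-s)},\qquad 0\le s\le t,
\end{equation}
with $M,\beta>0$, then solutions with finitely supported initial data approach each other as $O(e^{-\beta t})$. The argument joins the estimates obtained on successive intervals of constant signs. However, the weights change whenever a coordinate changes sign, so the factor $\max|d_k|/\min|d_k|$ can be lost at every such change. An oscillating solution may lose it infinitely often.

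This raises a question that does not seem to have been asked: {\it what is the best certified rate, and how much of it is actually guaranteed?} Our answers are as follows.
\begin{itemize}
\item For a finite homogeneous chain, the supremum $\alpha^*$ of the certified constants is the least real eigenvalue of the principal submatrices of $-B^*$ (Lemma \ref{L1}).
\item For finite homogeneous chains of class (iii) with $\alpha^*>0$, the spectral gap is at least $\kappa_R\alpha^*$, whatever the capacity and the intensities. The best constant is $1$ for $R\le2$, is at most $3/4$ for $R\ge3$, and is asymptotic to $2\pi^2/R^2$. The same statements hold for arbitrary homogeneous chains with at most $R+1$ states (Theorem \ref{T1}).
\item The corrected bound holds for countable homogeneous chains of class (iii) (Theorem \ref{T2}). The bound of \cite{ZSS} fails for a homogeneous queue that lies in both classes (iii) and (iv) (Theorem \ref{T3}).
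\item With time-dependent intensities, no fixed fraction of the certified rate is guaranteed even for $R=2$ (Theorem \ref{T4}). In class (iii), a certified function satisfying (\ref{mean}) still gives weak ergodicity at some exponential rate (Theorem \ref{T5}).
\end{itemize}

The closest earlier results come from matrix theory. Lemma \ref{L1} restates classical characterizations of $P$-matrices, that is, matrices whose principal minors are all positive \cite{FP,GN}, \cite[Chapter 6]{BP}. Kellogg \cite{Kel} showed that the eigenvalues of a $P$-matrix of order $n$ avoid a wedge of half-angle $\pi/n$ about the negative axis. Wedges depending on the graph of the matrix were studied in \cite{JOTD}, and for non-negative matrices by Kellogg and Stephens \cite{KS}. Kellogg's wedge closes as the capacity grows, and even for $S=R$ its combination with \cite{KS} gives asymptotically only half of the right constant. The two main new steps here are a wedge independent of the capacity (Lemma \ref{L3}) and the sharp asymptotic constant (Lemma \ref{L4}).

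\section{Reduced intensity matrices and certified rates}

For class (iii), formula (\ref{red}) gives
\begin{equation}\label{form}
b^*_{j+1,j}=\la_j,\qquad b^*_{jj}=-\la_{j-1}-\sum_{k\le j}b_k,\qquad b^*_{ij}=b_{j-i}-b_j\quad(i<j),
\end{equation}
and all other entries vanish. Negative off-diagonal entries therefore occur only in the leading $R\times R$ block. The section $B^*_n$ is the reduced matrix of the same queue with capacity $n$.

Consider an arbitrary finite homogeneous chain. Since $B^*$ represents $Q^T$ on vectors with zero sum,
\begin{equation}\label{char}
\det(\sigma-Q)=\sigma\det(\sigma-B^*).
\end{equation}
The true rate of convergence is the spectral gap $\gamma$, the least real part of an eigenvalue of $-B^*$. Let $\alpha^*$ be the least real number that is an eigenvalue of some principal submatrix of $-B^*$.

Suppose that a constant $\alpha$ is certified. Let $v$ be a real eigenvector of a principal submatrix of $-B^*$, with eigenvalue $\zeta$, and extend it by zeros. Take the weights whose signs are those of $v_i$ where $v_i\ne0$, and for which $d_i(B^*v)_i\ge0$ elsewhere. By (\ref{cert}),
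$$
-\zeta\sum_id_iv_i\le\sum_id_i(B^*v)_i\le-\alpha\sum_jd_jv_j .
$$
Hence $\alpha\le\zeta$, and so $\alpha\le\alpha^*$.

Conversely, let $\alpha<\alpha^*$ and $H=-B^*-\alpha I$. The real eigenvalues of each principal submatrix of $H$ are positive and the others come in conjugate pairs, so $H$ is a $P$-matrix. So is $\Sigma H^T\Sigma$ for every diagonal matrix $\Sigma$ of signs. Every $P$-matrix maps some positive vector to a positive vector \cite{GN}. If $v$ is such a vector for $\Sigma H^T\Sigma$, then $d=\Sigma v$ satisfies (\ref{cert}). This proves the first lemma.

\begin{lemma}\label{L1}
For a finite homogeneous chain, $\alpha^*$ is the supremum of the certified constants, and $-B^*-\alpha I$ is a $P$-matrix for every $\alpha<\alpha^*$.
\end{lemma}

\begin{remark}\label{R1}
In class (iii), each principal submatrix of $B^*$ is block triangular, with diagonal blocks on runs of consecutive indices. Thus $\alpha^*$ is determined by $S(S+1)/2$ blocks. By (\ref{red}), the block on $i+1,\dots,j$ is the reduced matrix of the chain on $\{i,\dots,j\}$ whose jumps are stopped at the end points. The method sees the real eigenvalues of these chains and ignores the non-real ones.
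\end{remark}

\section{Bounds on the rate of convergence for homogeneous chains}

Let $R\ge2$. Until Theorem \ref{T1}, the chain is finite and homogeneous, and it either belongs to class (iii) with batch bound $R$ or is arbitrary with $S\le R$. Fix $\alpha<\alpha^*$ and put $H=-B^*-\alpha I$. A number $\zeta$ is an eigenvalue of $-B^*$ exactly when $\det(z+H)=0$ at $z=\alpha-\zeta$. The polynomial $\det(z+H)$ has positive coefficients, since they are sums of principal minors.

Our first aim is to replace this polynomial by a function that behaves like a polynomial of degree $R$. Let $\mathcal B$ be the class of functions
$$
\varphi(z)=\int_0^\infty(1-e^{-zt})f(t)\,dt,\qquad \re z\ge0,
$$
with $f\ge0$ integrable. These are Bernstein functions \cite{SSV}.

Suppose that $S>R$, and put $U=\{R+1,\dots,S\}$. For $k\in U$ let $H_k$ be the block of $H$ on the indices $k,\dots,S$. It is a $P$-matrix with non-positive off-diagonal entries. By the Perron--Frobenius theorem its eigenvalue of least real part is real, hence positive. Thus $e^{-tH_k}$ is non-negative and decays exponentially. For $\re z\ge0$ and $l\ge k$ define
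$$
r_k(z)=\frac{\det(z+H_k)}{\det(z+H_{k+1})},\qquad g_{lk}(z)=\big[(z+H_k)^{-1}\big]_{lk},
$$
where empty determinants equal $1$. Then $r_k(0)>0$, and $\varphi_{lk}(z)=g_{lk}(0)-g_{lk}(z)$ belongs to $\mathcal B$. By (\ref{form}), Cramer's rule and the Schur complement formula give
\begin{align}
g_{lk}(z)&=\frac{\la_k\cdots\la_{l-1}}{r_k(z)\cdots r_l(z)},\label{g}\\
r_k(z)&=r_k(0)+z+\la_k\sum_{l=k+1}^{\min(k+R,S)}b_{l-k}\,\varphi_{l,k+1}(z).\label{r}
\end{align}

Put $\Delta(z)=\det(z+H)/\det(z+H_{R+1})$. This is the determinant of the $R\times R$ Schur complement of $z+H_{R+1}$ in $z+H$. Let $\widetilde H$ be that complement at $z=0$. Its principal minors are ratios of principal minors of $H$, so it is a $P$-matrix.

The only entry of $H$ with row in $U$ and column outside $U$ that can be non-zero is $h_{R+1,R}=-\la_R$. Hence the Schur complement at $z$ is obtained from $z+\widetilde H$ by adding $\la_R\sum_{l\in U}b_{l-i}\varphi_{l,R+1}(z)$ to the entry $(i,R)$, for each $i\le R$. The cofactor of this entry is $\la_i\cdots\la_{R-1}D_{i-1}(z)$, where $D_m(z)$ is the leading principal minor of $z+H$ of order $m$. Expanding along the last column gives
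\begin{equation}\label{Delta}
\Delta(z)=P_0(z)+\sum_{l=R+1}^{\min(2R,S)}P_l(z)\,\varphi_{l,R+1}(z),
\end{equation}
where $P_0(z)=\det(z+\widetilde H)$ and $P_l(z)=\sum_{i=1}^Rb_{l-i}\la_i\cdots\la_RD_{i-1}(z)$. If $S\le R$, we take $U$ empty and $\Delta=P_0=\det(z+H)$. In both cases we have the following representation.

\begin{lemma}\label{L2}
In $\re z\ge0$ the function $\Delta$ has the same zeros as $\det(z+H)$ and has the form (\ref{Delta}). The polynomial $P_0$ has degree $\min(R,S)$ and positive coefficients. The other $P_l$ have degree less than $R$ and non-negative coefficients, and $\varphi_{l,R+1}\in\mathcal B$.
\end{lemma}

Next we locate the zeros. Let $z\ne0$ and $0<\theta=\arg z\le\pi/R$. For $a>0$ and real $b$,
$$
\frac{|\im(1-e^{-a-\ii b})|}{\re(1-e^{-a-\ii b})}\le\frac{|b|}{e^a-1}\le\frac{|b|}{a}.
$$
So for every $\varphi\in\mathcal B$ the value $\varphi(z)$ lies in the closed cone $|\arg w|\le\theta$. This is also clear when $\theta=\pi/2$. Let $\Gamma$ be the closed cone $0\le\arg w\le\theta$.

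Take $k\ge R$ and suppose that $r_j(z)\in\Gamma$ for all $k<j\le S$. For $k<l\le\min(k+R,S)$, the denominator of $g_{l,k+1}$ in (\ref{g}) has at most $R$ factors, so its argument lies in $[0,\pi]$. Thus $\im g_{l,k+1}(z)\le0$, and therefore $\varphi_{l,k+1}(z)\in\Gamma$. If $k>R$, then (\ref{r}) gives $r_k(z)\in\Gamma$.

By downward induction from $k=S$, all the values $\varphi_{l,R+1}(z)$ in (\ref{Delta}) lie in $\Gamma$. After the polynomials are expanded, every non-zero term of (\ref{Delta}) has argument in $[0,R\theta]\subset[0,\pi]$. The linear term of $P_0$ has positive imaginary part, so $\im\Delta(z)>0$. Negative $\theta$ is handled by conjugation, and $\Delta(z)>0$ for real $z\ge0$. We have obtained a wedge that does not depend on $S$.

\begin{lemma}\label{L3}
Every eigenvalue $\zeta$ of $-B^*$ satisfies $\zeta\ne\alpha$ and $|\arg(\alpha-\zeta)|>\pi/R$.
\end{lemma}

For $R=2$ this says that $\re\zeta>\alpha$, so $\gamma\ge\alpha^*$.

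For $R\ge3$ we use the theorem of Kellogg and Stephens \cite{KS}. It states that if a non-negative matrix has spectral radius $\rho$ and its digraph has no simple cycle longer than $m$, where $m\ge3$, then its eigenvalues $w$ satisfy $\re w+|\im w|\tan(\pi/m)\le\rho$.

In class (iii), a simple cycle passes through every intermediate state on its way from its lowest to its highest state, so it must return in one jump. Its length is therefore at most $R+1$. The same is trivially true when $S\le R$. Applying the theorem to $Q+LI$, we find that the eigenvalues $\zeta=x+\ii y$ of $-B^*$ satisfy
\begin{equation}\label{sector}
x\ge|y|\tan\frac{\pi}{R+1}.
\end{equation}
If $x<\alpha$, Lemma \ref{L3} gives $|y|>(\alpha-x)\tan(\pi/R)$. Combining the two inequalities and letting $\alpha\uparrow\alpha^*$, we get, for $\alpha^*>0$,
\begin{equation}\label{explicit}
\gamma\ge\frac{\tau_R}{1+\tau_R}\,\alpha^*,\qquad \tau_R=\tan\frac\pi R\,\tan\frac\pi{R+1}.
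\end{equation}

\medskip

The constant in (\ref{explicit}) is asymptotic to $\pi^2/R^2$. To gain a factor of two, we show that an eigenvalue close to the imaginary axis forces, in the limit, all its integer multiples to appear as well. The idea is the one behind the cyclicity of the peripheral spectrum in Perron--Frobenius theory, and behind the classical proof that the Riemann zeta function has no zeros of real part one.

Fix $0<c<2\pi^2$, and suppose that for a sequence $R\to\infty$ there are chains with $\alpha^*>0$ and $\gamma<c\alpha^*/R^2$. Rescale time so that $\alpha^*>1$ and $\gamma\le c/R^2$, and take $\alpha=1$. Choose eigenvalues $\zeta_R$ with $\re\zeta_R=\gamma$ and $\im\zeta_R\ge0$. By (\ref{sector}), along a subsequence,
\begin{equation}\label{theta}
R\zeta_R\to\ii\vartheta,\qquad 0\le\vartheta\le c/\pi<2\pi .
\end{equation}

Put $F_R(w)=\Delta(1+w/R)/\Delta(1)$. By Lemma \ref{L2}, this is a convex combination of functions $(1+w/R)^j\psi(1+w/R)$ with $0\le j\le R$, where either $\psi\equiv1$, or $\psi\in\mathcal B$ and $\psi(1)=1$. Since $te^{-t/2}\le1-e^{-t}$, we have $|\psi'(z)|\le1$ for $\re z\ge1/2$. Each of these functions is therefore $e^{wj/R}+O(1/R)$, uniformly in $j$, in $\psi$, and in $w$ in a bounded set. Along a further subsequence,
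$$
F_R(w)\to F(w)=\int_{[0,1]}e^{w\xi}\,\nu(d\xi)
$$
locally uniformly in $\mathbb C$, for a probability measure $\nu$. From $F_R(-R\zeta_R)=0$ we get $F(\pm\ii\vartheta)=0$. In particular $\vartheta>0$.

Now we use the Markov property. Let $Q_U$ and $B^*_U$ be the blocks of $Q$ and $B^*$ on $U$. We claim that
\begin{equation}\label{trace}
m(t)=\tr e^{tQ}-\tr e^{tB^*_U}\ge0 .
\end{equation}
This is clear if $U$ is empty. Otherwise, let $T$ be the upper triangular matrix of ones indexed by $U$, and let $E$ be the matrix unit at $(R+1,R+1)$. Formula (\ref{red}) gives $TQ_U^TT^{-1}=B^*_U+\la_RE$. Killing a chain decreases its transition probabilities, and the exponential is entrywise monotone on essentially non-negative matrices. Hence
$$
\tr e^{tQ}\ge\tr e^{tQ_U}=\tr e^{t(B^*_U+\la_RE)}\ge\tr e^{tB^*_U},
$$
which is (\ref{trace}).

By (\ref{char}), $\sigma\Delta(1+\sigma)=\det(\sigma-Q)/\det(\sigma-B^*_U)$. Taking logarithmic derivatives, we obtain for $\re w>0$
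$$
\Lambda_R(w):=\frac1w+\frac{F_R'(w)}{F_R(w)}=\int_0^\infty e^{-wt}m(Rt)\,dt .
$$
For integers $k\ge1$ we have $1-\cos kx\le k^2(1-\cos x)$. So for $\varepsilon>0$,
$$
\Lambda_R(\varepsilon)-\re\Lambda_R(\varepsilon+\ii k\vartheta)\le k^2\big(\Lambda_R(\varepsilon)-\re\Lambda_R(\varepsilon+\ii\vartheta)\big).
$$
The zeros of $F$ are isolated. For fixed $k$ and small $\varepsilon$, the inequality therefore passes to the limit function $1/w+F'(w)/F(w)$. Multiply it by $\varepsilon$ and let $\varepsilon\downarrow0$. If $n_k\ge0$ is the order of the zero of $F$ at $\ii k\vartheta$, the result is
$$
1-n_k\le k^2(1-n_1)\le0 .
$$
Thus $F(\ii k\vartheta)=0$ for all $k\ge1$, which means that $e^{\ii\vartheta\xi}$ is uniformly distributed on the unit circle under $\nu$. But by (\ref{theta}) it takes values in an arc of length $\vartheta<2\pi$. This contradiction proves the next lemma.

\begin{lemma}\label{L4}
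For every $c<2\pi^2$ and all sufficiently large $R$, all chains under consideration with $\alpha^*>0$ satisfy $\gamma\ge c\alpha^*/R^2$.
\end{lemma}

Two examples give bounds in the other direction. In both, $S=R$ and $b_R$ is the only non-zero service intensity.

First let $\la_0=\dots=\la_{R-1}=b_R=1$. On blocks of $k$ consecutive indices, the determinants of $z-B^*-I$ are $z^k$ or $1+z+\dots+z^k$. They have no positive roots, and the root $0$ occurs, so $\alpha^*=1$ by Remark \ref{R1}. The chain moves at unit rate round a cycle of length $R+1$, so $\gamma=1-\cos\frac{2\pi}{R+1}$.

Next let $R=3$, $\la_0=\la_1=1$ and $\la_2=b_3=1/2$. Then
$$
-B^*-I=\begin{pmatrix}0&0&1/2\\-1&0&1/2\\0&-1/2&0\end{pmatrix}.
$$
The block determinants are $z$, $z^2$, $z^2+\frac14$ and $(z+\frac12)(z^2-\frac z2+\frac12)$. Hence $\alpha^*=1$ and $\gamma=3/4$, contrary to Lemma 1 of \cite{ZSS}.

Finally, two-state chains have $\gamma=\alpha^*$, and batch bound $1$ is a special case of batch bound $2$. Collecting these facts, we reach the main result.

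\begin{theorem}\label{T1}
Let $\kappa_R$ be the infimum of $\gamma/\alpha^*$ over all finite homogeneous chains of class (iii) with batch bound $R$ and $\alpha^*>0$. Then $\kappa_1=\kappa_2=1$,
$$
\frac{\tau_R}{1+\tau_R}\le\kappa_R\le\min\Big\{\frac34,\ 1-\cos\frac{2\pi}{R+1}\Big\}\qquad(R\ge3),
$$
with $\tau_R$ as in (\ref{explicit}), and $R^2\kappa_R\to2\pi^2$ as $R\to\infty$. The same assertions hold for the infimum over all homogeneous chains with at most $R+1$ states and $\alpha^*>0$.
\end{theorem}

We turn to a countable homogeneous chain of class (iii) with a certified constant $\alpha>0$. Let $d_k$ be the positive weights satisfying (\ref{reg}), and put $\|\vu\|_{1D}=\sum_kd_k|u_k|$. The operator $B^*$ is bounded in this norm and in $l_\infty$, so $\vu(t)=e^{tB^*}\vu(0)$.

Let $U=\{R+1,R+2,\dots\}$. The block $B^*_U$ is essentially non-negative. Its weighted column sums are at most $-\alpha$, because the entries removed from those columns are non-negative. Hence $\|e^{tB^*_U}\|_{1D}\le e^{-\alpha t}$. For $\re\sigma>-\alpha$, the operator $\sigma-B^*$ is therefore invertible exactly when $\delta(\sigma)\ne0$, where $\delta(\sigma)$ is the determinant of the $R\times R$ Schur complement of $\sigma-B^*_U$.

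Define $\delta_n$ in the same way for $B^*_n$, $n>R$. Both determinants involve the same finitely many resolvent entries, which are Laplace transforms of entries of the corresponding exponentials. The exponentials of the sections of $B^*_U$ increase entrywise to $e^{tB^*_U}$. By dominated convergence, $\delta_n\to\delta$ locally uniformly in $\re\sigma>-\alpha$.

By Lemma \ref{L1} and Theorem \ref{T1}, no $\delta_n$ vanishes in $\re\sigma>-\kappa_R\alpha$. Also $\delta(\sigma)\sim\sigma^R$ as $\sigma\to+\infty$, so Hurwitz's theorem shows that $\delta$ has no zeros there either. The spectrum of $B^*$ thus lies in $\re\sigma\le-\kappa_R\alpha$. For a bounded operator, the exponential growth rate of the semigroup equals the largest real part of the spectrum \cite{DK}. This gives the corrected bound.

\begin{theorem}\label{T2}
Let $\alpha>0$ be certified for a countable homogeneous chain of class (iii) with batch bound $R$. For every $\beta<\kappa_R\alpha$ there is a constant $C$, independent of the initial conditions, such that
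$$
\|\vp^*(t)-\vp^{**}(t)\|\le Ce^{-\beta t}\|\vu(0)\|_{1D}.
$$
\end{theorem}

\begin{remark}
For $R=2$, every exponent below a certified constant is valid. This covers, in the homogeneous case, the queue with service in pairs considered in \cite{Sat,ZSS}, and it allows state-dependent arrivals.
\end{remark}

The same queue with larger batches shows that the loss in Theorem \ref{T2} is real. Let $S=\infty$, $\la_i=1$, $b_R=\mu$, and $b_k=0$ for $k\ne R$. By (\ref{form}), the left side of (\ref{cert}) equals
$$
-1+\frac{d_{j+1}}{d_j}-\mu c_j,\qquad
c_j=\begin{cases}0,&j<R,\\ (d_1+\dots+d_R)/d_R,&j=R,\\ 1-d_{j-R}/d_j,&j>R.\end{cases}
$$
Fix $0<\varepsilon<1$ and $K=2R\varepsilon^{-R}$. Given any sequence of signs, put $|d_1|=1$. For $j<R$, put $|d_{j+1}|=\varepsilon|d_j|$ if the two signs agree and $|d_{j+1}|=K|d_j|$ if they differ. (Weights that are geometric along runs of equal signs are used for a finite queue in \cite{Three}.) For $j>R$, put $|d_j|=2^{j-R}K^R$. Then $|d_j|\ge\varepsilon^R$, and ratios of neighbouring weights are at most $\hat d=2(K/\varepsilon)^R$ in modulus. So (\ref{reg}) holds uniformly in the signs.

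For $j<R$ we have $d_{j+1}/d_j\le\varepsilon$. If $i<R$ and $d_i/d_R<0$, there is a sign change between $i$ and $R$, so $|d_R|\ge K\varepsilon^R|d_i|=2R|d_i|$. This gives $c_R\ge1/2$. For $j>R$ we have $|d_{j-R}|\le|d_j|/2$, so again $c_j\ge1/2$. If $\mu\ge2\hat d$, all column sums are therefore at most $-(1-\varepsilon)$. The same estimates hold for every section, where the term $d_{j+1}/d_j$ is absent from the last column.

On the other hand, service does not change $X(t)$ modulo $R$. With $\omega=e^{2\pi\ii/R}$, the function $f(k)=\omega^k$ satisfies $Qf=(\omega-1)f$. Testing $\vp^*-\vp^{**}$ against $f$ completes the counterexample.

\begin{theorem}\label{T3}
Let $R\ge2$ and $0<\varepsilon<1$. For sufficiently large $\mu$, the constant $1-\varepsilon$ is certified for this queue, with (\ref{reg}) uniform over all sign patterns. The solutions started at the states $0$ and $1$ satisfy
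$$
\|\vp^*(t)-\vp^{**}(t)\|\ge|1-\omega|\,e^{-(1-\cos(2\pi/R))t}.
$$
Consequently Theorem 1 of \cite{ZSS} fails for $R\ge5$ and $\varepsilon<\cos(2\pi/R)$, and the constant in Theorem \ref{T2} is asymptotically best possible.
\end{theorem}

\section{Bounds on the rate of convergence for inhomogeneous chains}

When the intensities vary in time, three states suffice to lose an arbitrarily large factor. Take $S=R=2$ and $b_1=0$, so that
$$
B^*(t)=\begin{pmatrix}-\la_0&-b_2\\ \la_1&-\la_1-b_2\end{pmatrix}.
$$
Suppose that the intensities are bounded and $\la_0(t),\la_1(t)\ge1$. Then every constant $\alpha<1$ is certified: take $d_2/d_1$ small and positive for equal signs, and $d_2/d_1=-1$ for opposite signs.

Define periodic intensities as follows. Their base values are $(\la_0,\la_1,b_2)=(1,1,0)$, and they keep these values for a time $\tau$. Three intervals of length $N^{-1/2}$ follow. During the first, only $\la_0$ is raised by $N$; during the second, only $b_2$; during the third, only $\la_1$.

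As $N\to\infty$, the transition matrices of the three short intervals tend to those of the maps $0\mapsto1$, $2\mapsto0$ and $1\mapsto2$, each of which fixes the other states. Their composition sends $0$ and $1$ to $2$, and sends $2$ to $0$. During the first interval, the chain started at $0$ stays in $\{0,1\}$ with probability $r=(1+\tau)e^{-\tau}$. So the limiting transition matrix over one period leaves $\{0,2\}$ invariant and acts there as
$$
\begin{pmatrix}1-r&r\\1&0\end{pmatrix}.
$$
It has the eigenvalue $-r$, and $r>e^{-\tau^2/2}$.

For large $N$, the actual transition matrix over one period therefore has an eigenvalue different from $1$ with modulus greater than $e^{-\tau^2/2}$. Its right eigenvector is not constant. Start the chain at two states where this eigenvector differs. Since the period exceeds $\tau$ and $\|\vp^*(t)-\vp^{**}(t)\|$ is non-increasing, we obtain the following result.

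\begin{theorem}\label{T4}
For every $\tau>0$ there is a three-state chain of class (iii), with $R=2$ and bounded periodic intensities, for which every constant $\alpha<1$ is certified, while two solutions satisfy $\|\vp^*(t)-\vp^{**}(t)\|\ge ce^{-\tau t/2}$ for some $c>0$ and all $t\ge0$.
\end{theorem}

It remains to see that the qualitative conclusion of \cite{ZSS} survives in class (iii). Let $\alpha(t)$ be certified and satisfy (\ref{mean}). With the positive weights, put $V_0=0$ and $V_j=d_1+\dots+d_j$. By (\ref{red}) and (\ref{cert}),
$$
(QV)_j-(QV)_{j-1}=\sum_id_ib^*_{ij}\le-\alpha(t)d_j,\qquad (QV)_0\le Ld_1 .
$$
Summing gives $Q(t)V\le Ld_1-\alpha(t)V$. By (\ref{reg}), $Q(t)$ is uniformly bounded on the space of functions dominated by $1+V$. Gronwall's inequality then shows that the transition matrices satisfy
\begin{equation}\label{drift}
P(s,t)V\le Me^{-\beta(t-s)}V+A,\qquad A=Ld_1M/\beta .
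\end{equation}
Take $n=S$ if $S$ is finite. Otherwise choose $n\ge1$ such that $V_j>5A$ for $j>n$. Choose $\ell>0$ with $Me^{-\beta\ell}\le e^{-1}$. Then the integral of $\alpha$ over any time window of length $\ell$ is at least $1$.

Let $\bar B$ be the integral of $B^*_n$ over such a window. It is the reduced matrix of the homogeneous chain on $\{0,\dots,n\}$ with intensities $\bar q_{ij}=\int q_{ij}\le L\ell$, $i\ne j$. Integrating (\ref{cert}) shows that $1$ is certified for $\bar B$. By Lemma \ref{L1} and continuity, the principal minors of $-\bar B-I$ are non-negative, so $\det(-\bar B)\ge1$.

By (\ref{char}) and the matrix-tree theorem, $\det(-\bar B)$ is a sum over the $(n+1)^n$ spanning trees directed towards a root. Each term is the product of the $n$ intensities on the edges of the tree. So for some tree every edge has $\bar q_{ij}\ge\eta_0=(n+1)^{-n}(L\ell)^{1-n}$. Over the window, the original chain has transition probability at least $e^{-L\ell}\eta_0$ along each of these edges, and it stays in place with probability at least $e^{-L\ell}$.

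We now use an argument familiar from consensus theory \cite{Mor}. Among $n(n+1)$ consecutive windows, some state $j$ is the root of the chosen tree at least $n$ times. Work backwards in time, and consider the set of states in $\{0,\dots,n\}$ that can reach $j$ at the end by the moves just described. This set never shrinks. Until it is full, it gains a state in each window whose root is $j$. Hence, for every $s$, the matrix $P=P(s,s+n(n+1)\ell)$ has a column $j$ with
$$
P_{ij}\ge\eta:=\big(e^{-L\ell}\min(1,\eta_0)\big)^{n(n+1)}\qquad\text{for all } i\le n.
$$
By (\ref{drift}), it also satisfies $PV\le V/2+A$.

We apply Harris' theorem in the form of \cite[Theorem 1.3]{HM}. It states that if $PV\le V/2+A$, and the rows of $P$ on $\{V\le5A\}$ dominate $\eta$ times a common probability vector, then $P$ contracts differences of distributions by a factor $\rho<1$ in a norm $\sum_j(1+aV_j)|y_j|$. The numbers $\rho$ and $a>0$ depend only on $A$ and $\eta$. We may therefore iterate this contraction over successive time intervals. Arbitrary initial distributions can be approximated in $l_1$ by finitely supported ones, so weak ergodicity follows as well.

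\begin{theorem}\label{T5}
Let $X(t)$ belong to class (iii) with batch bound $R$, with $S\le\infty$ and bounded intensities. If a certified function satisfies (\ref{mean}), then $X(t)$ is weakly ergodic, and there are $C,\beta'>0$ such that
$$
\|\vp^*(t)-\vp^{**}(t)\|\le Ce^{-\beta't}\sum_j(1+V_j)\,|p^*_j(0)-p^{**}_j(0)| .
$$
\end{theorem}

\begin{remark}
By Theorem \ref{T4}, $\beta'$ has no positive lower bound in terms of $M$, $\beta$ and $R$ alone when $R\ge2$. We have not found the exact value of $\kappa_R$ for any $R\ge3$. Theorem \ref{T3} also applies to class (iv), but we have not proved a bound independent of the capacity when arrivals come in batches too.
\end{remark}

\end{document}
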